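\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\bR}{\mathbf R}
\newcommand{\bD}{\mathbf D}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\sL}{\mathsf L}
\newcommand{\sM}{\mathsf M}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

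\begin{document}

\title{Positive Semi-definite Correlation Estimation\\ through Seven Variables per Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For elliptical data, the sine transform of the marginal Kendall's tau estimates a $p\times p$ correlation matrix from $n$ observations at the max norm rate $\sqrt{\log p/n}$, without moment conditions. Each entry uses only two variables, but the matrix may be indefinite, and the usual repairs let every entry depend on all $p$ variables. We ask how many variables per entry a positive semi-definite estimator needs in order to keep this rate. The answer is seven. With $u=\log p/n$, the minimax risk of positive semi-definite estimators that use $d$ variables per entry is of order $1$ for $d\le3$, $\log^{-2}(1/u)$ for $d=4$, $u^{1/3}$ for $d=5$, $\sqrt{u\log(1/u)}$ for $d=6$ and $\sqrt u$ for $d\ge7$. We also determine the rate for every multivariate $t$-distribution, where each additional variable is worth exactly one degree of freedom. The upper bounds are attained in closed form. The lower bounds allow an arbitrary function and an arbitrary fixed set of variables for each entry. They rest on eight-dimensional distributions with sixteen bivariate margins that are close to $t$-distributions whose correlations admit no positive semi-definite completion.
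\end{abstract}

\section{Introduction}

The subject of this paper is the statistical cost of positive semi-definiteness in large correlation matrix estimation under heavy tails. We observe independent copies $\by_1,\dots,\by_n$ of a $p$-dimensional elliptical vector
\begin{equation}\label{eq:model}
\by=\boldsymbol\mu+\zeta\,\bD\bR^{1/2}\mathbf U,
\end{equation}
where $\mathbf U$ is uniform on the unit sphere, $\zeta>0$ is independent of $\mathbf U$, $\bD$ is a positive diagonal matrix and $\bR=(r_{jl})$ is a correlation matrix. No moment of $\zeta$ is assumed. In their work on elliptical factor models, \citet{FLW18} combine two rank-type estimators. The first is $\widetilde\bR=(\sin(\pi\hat\tau_{jl}/2))$, where $\hat\tau_{jl}$ is the marginal Kendall's tau. It uses two variables per entry and is accurate entrywise, but it need not be positive semi-definite (PSD). The second is the multivariate Kendall's tau. It is PSD and has the right population eigenvectors, but each entry uses all $p$ variables. So does the max norm projection by which those authors restore positive semi-definiteness. We investigate what lies between two variables and $p$ variables.

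That pairwise robust correlations can form an indefinite matrix has been known at least since \citet{DGK75}. One response is to repair the whole matrix, by orthogonalization \citep{MZ02} or by projection \citep{ZRL14}. Another is to divide each observation by a norm computed from all of its coordinates \citep{Tyl87}. In this way \citet{DZ24} obtain a PSD scatter estimator with a sub-Gaussian rate in elliptical factor models with $2+\varepsilon$ moments. These methods give up useful features of pairwise estimation. An entry can no longer be computed alone, it changes when a variable is added, and it is exposed to errors in every other variable.

A second line of work keeps the pairwise form by taking product moments of separately transformed variables. \citet{RR21} study such estimators and point out that correcting their bias destroys positive semi-definiteness. Coordinatewise truncation attains $\sqrt{\log p/n}$ under fourth moments \citep{FWZ21}, and \citet{ABFL18} give slower rates for covariance estimation under fewer moments. At the population level, the attainable matrices of rank correlations are studied by \citet{HK19}, \citet{MNS22} and \citet{WZ26}. To our knowledge, this literature gives no rate that a PSD estimator must lose because its entries use few variables. Usual minimax arguments cannot show such a loss, since $\widetilde\bR$ attains $\sqrt{\log p/n}$ however heavy the tails are.

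\subsection{Background on local estimators}

Arrange the data in an $n\times p$ matrix whose columns are the variables.

\begin{defn}\label{def:local}
Let $d\ge2$. An estimator $\hat\bR=(\hat r_{jl})$ is \emph{$d$-local} if for each pair $j<l$ there is a fixed set $S_{jl}\supseteq\{j,l\}$ of at most $d$ indices such that $\hat r_{jl}$ is a Borel function of the columns in $S_{jl}$. We write $\mathcal L_d$ for the class of $d$-local estimators that are symmetric and PSD with unit diagonal for every data matrix.
\end{defn}

The sets and the functions may differ from pair to pair, and may depend on $n$, $p$ and the model. We impose no continuity, invariance or product moment form.

Fix $c_0\in(0,1/3]$. Let $\mathcal P_0$ be the family of all distributions \eqref{eq:model} with $\lambda_{\min}(\bR)\ge c_0$. An eigenvalue bound of this kind holds in the factor models of \citet{FLW18}. For $\nu>0$, let $\mathcal P_\nu\subset\mathcal P_0$ consist of the laws $t_\nu(\bR)$ of $\sqrt{\nu/V}\,\bz$, where $\bz\sim N(\mathbf 0,\bR)$ and $V\sim\chi^2_\nu$ are independent. Our object is
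\[
\mathcal R_d(\nu)=\inf_{\hat\bR\in\mathcal L_d}\ \sup_{\mathcal P_\nu}\ \E\|\hat\bR-\bR\|_{\max},\qquad \nu\ge0 .
\]
Put $u=(\log p)/n$. The identity $r_{jl}=\sin(\pi\E\hat\tau_{jl}/2)$ \citep{LMS03} and Hoeffding's inequality for U-statistics give the familiar bound
\begin{equation}\label{eq:kendall}
\sup_{\mathcal P_0}\E\|\widetilde\bR-\bR\|_{\max}\le C\sqrt u .
\end{equation}
Projecting $\widetilde\bR$ in max norm onto the correlation matrices at most doubles its error. Hence $\sqrt u$ is attainable under locality alone and under positive semi-definiteness alone.

\subsection{Main contributions}

We determine the rate when both are required. Define
\[
r_\alpha(u)=\begin{cases}
1, & 0\le\alpha<2,\\
\log^{-2}(1/u), & \alpha=2,\\
u^{1-2/\alpha}, & 2<\alpha<4,\\
\sqrt{u\log(1/u)}, & \alpha=4,\\
\sqrt u, & \alpha>4.
\end{cases}
\]

\begin{thm}\label{thm:main}
Let $d\ge2$ and $\nu\ge0$. There are positive constants $p_0,u_0,c,C$, depending only on $d,\nu,c_0$, such that whenever $p\ge p_0$ and $u\le u_0$,
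\[
c\,r_{\nu+d-2}(u)\le\mathcal R_d(\nu)\le C\,r_{\nu+d-2}(u).
\]
\end{thm}

For the whole elliptical family the theorem gives the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccccc}
variables per entry & $2$ or $3$ & $4$ & $5$ & $6$ & $7$ or more\\ \hline
minimax risk & $1$ & $\log^{-2}(1/u)$ & $u^{1/3}$ & $\sqrt{u\log(1/u)}$ & $\sqrt u$
\end{tabular}
\end{center}
Four variables per entry are thus necessary and sufficient for uniform consistency, and seven for the rate of Kendall's tau. Under $t_\nu$, a pairwise PSD estimator can be uniformly consistent exactly when $\nu\ge2$, and can attain $\sqrt u$ exactly when $\nu>4$. So the fourth moment condition, which Kendall's tau avoids, returns once the matrix has to be PSD. This happens even though $\nu$ and the marginal distributions are known. The theorem covers large fixed $p$ as well as $p$ exponential in $n$.

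The main work is in the lower bound. We construct an artificial data set on which each of sixteen entries sees nearly elliptical data, while the sixteen correlations to be reported do not fit into any PSD matrix. The upper bound regresses every variable on $d-2$ fixed variables and divides the residuals by the norm of those variables.

\subsection{Notations}

We write $\|\cdot\|_{\max}$, $\|\cdot\|_F$ and $\|\cdot\|$ for the entrywise maximum, Frobenius and spectral norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The indicator function is $I(\cdot)$, the vector of ones is $\mathbf 1$, and $x_+=\max(x,0)$. Throughout,
\[
k=d-2,\qquad \alpha=\nu+k .
\]
The positive constants $c,C$ depend only on $d,\nu,c_0$, and their values can change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$.

\subsection{Paper organization}

Section \ref{sec2} reduces the lower bound to two conditions on a bivariate distribution. Section \ref{sec3} constructs distributions that meet them. Section \ref{sec4} gives the estimator that attains the rates, and Section \ref{sec5} discusses the scope of the results. The appendix contains the proofs.

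\section{A high-level interface for lower bounds}\label{sec2}

We first isolate one consequence of positive semi-definiteness, and then show how it limits every local estimator.

\subsection{Realizable distributions}

Let $\bH=\mathbf 1\mathbf 1'-2\bI_4$. This symmetric matrix has entries $\pm1$ and satisfies $\bH^2=4\bI_4$. For any correlation matrix $\hat\bR$ and indices $j_1,\dots,j_4,l_1,\dots,l_4$,
\begin{equation}\label{eq:had}
\frac1{16}\sum_{a,b=1}^4H_{ab}\,\hat r_{j_al_b}\le\frac12 .
\end{equation}
Indeed, write $\hat\bR$ as a Gram matrix of unit vectors, and collect the two groups of four vectors as the columns of $\mathbf G_1$ and $\mathbf G_2$. The sum equals $\tr(\mathbf G_1\bH\mathbf G_2')\le\|\bH\|\,\|\mathbf G_1\|_F\|\mathbf G_2\|_F=8$. Inequalities of this type go back to \citet{Tsi80}.

\begin{defn}
A distribution $Q$ on $\RR^2$ is \emph{realizable} if there are jointly distributed random vectors $\bX,\bY\in\RR^4$ such that all sixteen pairs $(X_a,H_{ab}Y_b)$ have distribution $Q$.
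\end{defn}

We look for realizable distributions among normal scale mixtures whose correlation varies with the scale. Let $\gamma_{t,\rho}$ be the centered bivariate normal density with both variances $e^t$ and correlation $\rho$. Let
\[
\pi_\alpha(t)\propto\exp\Big\{-\frac\alpha2\,(t+e^{-t})\Big\},\qquad t\in\RR,
\]
be the density of $\log(\alpha/\chi^2_\alpha)$. For a Borel function $\varrho:\RR\to(-1,1)$, put
\[
Q_{\alpha,\varrho}=\int\pi_\alpha(t)\,\gamma_{t,\varrho(t)}\,dt .
\]
When $\varrho$ is constant, this is a bivariate $t$-distribution with $\alpha$ degrees of freedom.

\subsection{Sufficient conditions for a lower bound}

The next theorem applies whenever a realizable distribution is close to a $t$-distribution whose correlation exceeds the limit in \eqref{eq:had}.

\begin{thm}\label{thm:interface}
Let $\nu\ge0$ and $\alpha=\nu+d-2>0$. Suppose that $\epsilon\in(0,0.05]$ and $\varrho:\RR\to[0.45,0.55]$ satisfy
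\begin{equation}\label{eq:suff}
Q_{\alpha,\varrho}\ \text{is realizable},\qquad
\int\pi_\alpha(t)\Big(\varrho(t)-\frac12-\epsilon\Big)^2dt\le\frac u{12}.
\end{equation}
If $p\ge p_0(d)$, then for every $\hat\bR\in\mathcal L_d$ there is a distribution in $\mathcal P_\nu$ under which
\[
\PP\big(\|\hat\bR-\bR\|_{\max}\ge\epsilon\big)\ge\frac1{64}.
\]
\end{thm}

The index $\alpha$ appears because conditioning a $t_\nu$ vector on $k$ coordinates leaves a $t$ vector with $\nu+k$ degrees of freedom. To treat arbitrary sets $S_{jl}$, we use the color-coding idea of \citet{AYZ95}. We color the variables and place the same data in all auxiliary columns of one color. Many entries then see the same $k$ auxiliary values, although they use different columns.

Factor structure does not remove the obstruction. The matrices $\bR$ in the proof have diagonal blocks of size at most two, and the entries tested under each of them use at most $p/16$ columns in total. On the other columns the identity block can be replaced by $(\bI+\mathbf 1\mathbf 1')/2$ without affecting the proof. The lower bound therefore holds with one pervasive factor and an idiosyncratic part that has at most two nonzero entries per row.

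\section{Realizable scale mixtures}\label{sec3}

We now verify \eqref{eq:suff}. By \eqref{eq:had}, a realizable distribution with finite variances has Pearson correlation at most $1/2$. However, $\varrho(t)$ can exceed $1/2$ at small scales if it is lower at large scales, which are rarely observed.

\subsection{Moving correlation between scales}

Let $m(t)=e^t\pi_\alpha(t)$, the contribution of scale $t$ to the variance. For a bounded Borel function $h$, define
\[
\theta(t)=\frac1{m(t)}\int_{-\infty}^tm(s)h(s)\,ds .
\]
If the correlation at scale $s$ is raised by $h(s)$, then $\theta(t)$ is the covariance added below scale $t$, relative to the variance at that scale.

\begin{thm}\label{thm:real}
For each $\alpha>0$ there is $c_\alpha\in(0,0.05]$ with the following property. If $h$ and a Borel function $\sigma:\RR\to(0,1]$ satisfy
\begin{equation}\label{eq:flux}
|\theta(t)|+|h(t)|+\sigma(t)^2\le c_\alpha\,\sigma(t+2)\qquad\text{for all }t,
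\end{equation}
then $Q_{\alpha,\varrho}$ is realizable for $\varrho=1/2+h-\sigma^2$.
\end{thm}

The essential point is that the loss $\sigma^2$ need only be quadratic in $\theta$. This comes from an identity between fourth order differential operators, stated in Lemma \ref{lem:quartic}.

\subsection{The five regimes}

Suitable choices of $h$ and $\sigma$ produce the rates $r_\alpha$.

\begin{thm}\label{thm:regimes}
For each $\alpha>0$ and all sufficiently small $u>0$, there are $\varrho:\RR\to[0.45,0.55]$ and $\epsilon\in(0,0.05]$ that satisfy \eqref{eq:suff} with $\epsilon\ge c\,r_\alpha(u)$. If $\alpha<2$, one can take $\varrho\equiv1/2+\epsilon$.
\end{thm}

For example, there is an eight-dimensional vector with sixteen exactly Cauchy bivariate margins whose correlation parameters violate \eqref{eq:had}. The threshold $\alpha=2$ separates growth of $m$ from decay. The threshold $\alpha=4$ is where $e^t$ becomes square integrable under $\pi_\alpha$.

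Theorems \ref{thm:interface} and \ref{thm:regimes} give $\mathcal R_d(\nu)\ge\epsilon/64\ge c\,r_\alpha(u)$ when $\alpha>0$. In the remaining case $\nu=0$, $d=2$, we use $\mathcal R_2(0)\ge\mathcal R_2(1)\ge c$. This proves the lower bound in Theorem \ref{thm:main}.

\section{An anchored estimator}\label{sec4}

For $\alpha<2$, the identity matrix attains the upper bound in Theorem \ref{thm:main}. So let $\alpha\ge2$. We call the variables in $A=\{1,\dots,k\}$ \emph{anchors}. When $k=0$, all terms involving $A$ are absent.

\subsection{The score function}

For $\alpha>2$ we use coordinatewise truncation, as in \citet{FWZ21}:
\begin{equation}\label{eq:psi1}
\psi(x)=\sgn(x)\min(|x|,\tau),\qquad \tau=u^{-1/\alpha}.
\end{equation}
For $\alpha=2$ we taper on the logarithmic scale, with $\psi(0)=0$:
\begin{equation}\label{eq:psi2}
\psi(x)=x\,\ell(\log|x|),\qquad \ell(t)=\Big(1-\frac{t_+}{\log\tau}\Big)_+,\qquad\tau=u^{-1/8}.
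\end{equation}

\subsection{The procedure and its rate}

We compute the rows of $\widetilde\bR$ indexed by $A$ from the original data. If $\nu=0$, the location and scales are unknown. In that case we next replace the sample by the $\lfloor n/2\rfloor$ differences $\by_{2i}-\by_{2i-1}$, and divide each column by the geometric mean of its absolute values. The resulting rows are still denoted by $\by_i$. There are three further steps.

(1) Regress on the anchors. For all $i$ and $j$, set
\[
\hat\bff_i=\widetilde\bR_{AA}^{-1/2}\by_{iA},\qquad
\hat\bb_j=\widetilde\bR_{AA}^{-1/2}\widetilde\bR_{Aj},\qquad
\hat s_j=(1-\|\hat\bb_j\|^2)^{1/2}.
\]

(2) Normalize the residuals. For $j\notin A$, set
\begin{equation}\label{eq:vhat}
\hat v_{ij}=\frac{y_{ij}-\hat\bb_j'\hat\bff_i}{\hat s_j}\,\sqrt{\frac{\alpha}{\nu+\|\hat\bff_i\|^2}},
\end{equation}
and let $\hat\be_j$ be the unit vector in the direction of $(\psi(\hat v_{ij}))_i$. For $j\in A$ we have $\hat s_j=0$, and we put $\hat\be_j=\mathbf 0$.

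(3) Let $\hat\bR$ be the Gram matrix of the unit vectors $(\hat\bb_j',\hat s_j\hat\be_j')'$, so that
\begin{equation}\label{eq:est}
\hat r_{jl}=\hat\bb_j'\hat\bb_l+\hat s_j\hat s_l\,\hat\be_j'\hat\be_l .
\end{equation}
If some operation defining the $j$th vector is undefined, that vector is replaced by a fixed unit vector. The $j$th vector depends only on the columns in $A\cup\{j\}$, so $\hat\bR\in\mathcal L_d$.

\begin{thm}\label{thm:upper}
Let $\nu\ge0$, $\alpha=\nu+d-2\ge2$ and $p\ge d$. For all sufficiently small $u$, the estimator \eqref{eq:est} satisfies
\[
\sup_{\mathcal P_\nu}\E\|\hat\bR-\bR\|_{\max}\le C\,r_\alpha(u).
\]
\end{thm}

This completes Theorem \ref{thm:main}. With five anchors, the population versions of the residuals \eqref{eq:vhat} follow a $t_5$-distribution whatever the law of $\zeta$, and five is the least number of anchors that gives them a fourth moment. Together with $j$ and $l$, this accounts for the seven variables.

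The estimator needs $O(p)$ Kendall's tau coefficients and one Gram matrix. With five anchors it has max norm error $O_P(\sqrt u)$, hence spectral norm error $O_P(p\sqrt u)$. These are the two properties of $\widetilde\bR$ used by \citet{FLW18}, so it can take the place of $\widetilde\bR$ in their generic POET procedure.

\section{Discussions}\label{sec5}

The lower bound uses positive semi-definiteness only for $8\times8$ principal submatrices, and only for Lebesgue almost every data matrix. It does use it on data that are not drawn from the model. It therefore says nothing about estimators that are merely PSD with high probability under additional structure such as sparsity.

For $\nu>0$ we have treated $\nu$, the location and the scales as known, which strengthens the lower bound and simplifies the upper bound. For the whole elliptical family, the location, the scales and the law of $\zeta$ are all unknown. We have not optimized $p_0$ or the other constants. Finally, the sets $S_{jl}$ are fixed in advance. Whether an entry can gain by choosing each further variable from the data it has already seen is left open.

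\appendix

\section{Proofs in Section 2}

\begin{proof}[\bf Proof of Theorem \ref{thm:interface}]
Assume first that $\nu>0$. Enlarge each $S_{jl}$ to have exactly $d$ elements, and put $\rho=1/2+\epsilon$.

\emph{Step 1: choice of entries.} Color the indices $1,\dots,p$ independently and uniformly with the colors $0,1,\dots,k$. Call $\{j,l\}$ good if $j$ and $l$ have color $0$ and the other $k$ elements of $S_{jl}$ carry the colors $1,\dots,k$ once each. This has probability $\delta=k!/(k+1)^{k+2}$. Fix a coloring with at least $\delta\binom p2$ good pairs, and view these pairs as the edges of a graph.

A graph on $p$ vertices with no complete bipartite subgraph $K_{4,4}$ has at most $Cp^{7/4}$ edges \citep{KST54}. Deleting eight vertices removes at most $8p$ edges. For $p\ge p_0(d)$ we can therefore extract, one after another, $J=\lfloor\delta p/32\rfloor$ vertex-disjoint copies of $K_{4,4}$. Denote the two sides of copy $g$ by $j_{g1},\dots,j_{g4}$ and $l_{g1},\dots,l_{g4}$. Increasing $p_0$, we may assume that $\sqrt p/(4J)\le1/64$. Note also that $Jd\le p/16$. Define the events
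\[
B_g^{ab}=\{H_{ab}\,\hat r_{j_{ga}l_{gb}}\le1/2\}.
\]
By \eqref{eq:had}, for each $g$ and each data matrix at least one of these sixteen events occurs.

\emph{Step 2: sixteen models.} Let $\bR^{ab}$ be the identity matrix, except that the $J$ disjoint pairs $(j_{ga},l_{gb})$ have correlation $H_{ab}\rho$. Then $\lambda_{\min}(\bR^{ab})\ge0.45$. Under $\PP^{ab}$, let $\by_i=\sqrt{\nu/V_i}\,\bz_i$ be a sample from $t_\nu(\bR^{ab})$. Let $\mathcal F$ be generated by the $V_i$ and the columns of nonzero color. Given $\mathcal F$, the events $B_1^{ab},\dots,B_J^{ab}$ are independent.

Fix $g$ and write $(j,l)=(j_{ga},l_{gb})$. Let $S$ list the other $k$ indices used by this entry in order of color, and put $\bw_i=\by_{iS}$. Then
\[
\frac{\nu}{V_i}=\kappa(\bw_i)^2e^{t_i},\qquad\text{where}\quad
\kappa(\bw)^2=\frac{\nu+\|\bw\|^2}{\alpha},\quad e^{t_i}=\frac{\alpha}{V_i+\|\bz_{iS}\|^2}.
\]
The sum of two independent chi-square variables is independent of their ratio, and the direction of $\bz_{iS}$ is independent of both. Hence $t_i$ has density $\pi_\alpha$ and is independent of $\bw_i\sim t_\nu(\bI_k)$. Define
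\[
L_g^{ab}=\prod_{i=1}^n\frac{\gamma_{0,\varrho(t_i)}}{\gamma_{0,\rho}}(z_{ij},H_{ab}z_{il}).
\]
We have $\E^{ab}(L_g^{ab}\mid\mathcal F)=1$. Diagonalizing the two covariance matrices shows that, for $|x|\le0.1$,
\[
\int\frac{\gamma_{0,\rho+x}^2}{\gamma_{0,\rho}}
=\Big(1-\frac{x^2}{(1+\rho)^2}\Big)^{-1/2}\Big(1-\frac{x^2}{(1-\rho)^2}\Big)^{-1/2}\le1+6x^2 .
\]
So \eqref{eq:suff} gives
\begin{equation}\label{eq:L2}
\E^{ab}(L_g^{ab})^2\le(1+u/2)^n\le\sqrt p .
\end{equation}
Under the tilted measure $L_g^{ab}\,d\PP^{ab}$, the rows $(y_{ij},H_{ab}y_{il},\bw_i)$ are independent copies of
\begin{equation}\label{eq:view}
(\kappa(\bw)X,\ \kappa(\bw)Y,\ \bw),\qquad (X,Y)\sim Q_{\alpha,\varrho}\ \text{ independent of }\ \bw\sim t_\nu(\bI_k).
\end{equation}

\emph{Step 3: an artificial data set.} Fix $g$ and generate $n$ independent rows as follows. Draw $\bw\sim t_\nu(\bI_k)$ and, independently, vectors $(\bX,\bY)$ that realize $Q_{\alpha,\varrho}$. For $q=1,\dots,k$, put the $q$th coordinate of $\bw$ in every column of color $q$. Put $\kappa(\bw)X_a$ in column $j_{ga}$, put $\kappa(\bw)Y_b$ in column $l_{gb}$, and put zero elsewhere. By \eqref{eq:view}, for every $(a,b)$ the columns used by $\hat r_{j_{ga}l_{gb}}$ have the same law as under $L_g^{ab}\,d\PP^{ab}$. Since one of the events $B_g^{ab}$ must occur,
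\begin{equation}\label{eq:cover}
\sum_{a,b}\E^{ab}\big[L_g^{ab}I(B_g^{ab})\big]\ge1\qquad\text{for every }g.
\end{equation}
Positive semi-definiteness for almost every data matrix would suffice here. The $d$ columns used by each of these entries have a joint density, so we may add independent normal noise to all the data and let its variance tend to zero.

\emph{Step 4: removing the tilt.} By \eqref{eq:cover}, some $(a,b)$ satisfies $J^{-1}\sum_g\E[L_gI(B_g)]\ge1/16$, where we now drop the superscripts. Conditional independence and the inequality $\min(1,x)\le2(1-e^{-x})$, $x\ge0$, give
\[
\frac1J\sum_g\E\big[\min(L_g,J)I(B_g)\mid\mathcal F\big]
\le\min\Big\{1,\sum_g\PP(B_g\mid\mathcal F)\Big\}
\le2\,\PP\Big(\bigcup_gB_g\,\Big|\,\mathcal F\Big).
\]
Since $(L-J)_+\le L^2/(4J)$, we deduce from \eqref{eq:L2} that
\[
\PP\Big(\bigcup_gB_g\Big)\ge\frac12\Big(\frac1{16}-\frac{\sqrt p}{4J}\Big)\ge\frac3{128}.
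\]
On $\bigcup_gB_g$ we have $\|\hat\bR-\bR^{ab}\|_{\max}\ge\epsilon$. This proves the theorem for $\nu>0$.

\emph{Step 5: the case $\nu=0$.} Keep $n,p,\varrho,\epsilon$ fixed and repeat the argument with $\nu'>0$ degrees of freedom, still using a realization of $Q_{\alpha,\varrho}$ in Step 3. The variables $t_i$ now have density $\pi_{\alpha+\nu'}$, which tends to $\pi_\alpha$ in $L^1$ as $\nu'\downarrow0$. Thus \eqref{eq:L2} and \eqref{eq:cover} hold up to terms that tend to zero. For small $\nu'$ the final probability exceeds $1/64$, and $\mathcal P_{\nu'}\subset\mathcal P_0$.
\end{proof}

\section{Proofs in Section 3}

Let $\Pi_{ab}(\bx,\by)=(x_a,H_{ab}y_b)$ for $(\bx,\by)\in\RR^4\times\RR^4$. For an integrable function $F$ on $\RR^8$, let $[F]_{ab}$ be the density of the image of the signed measure $F\,d\bx\,d\by$ under $\Pi_{ab}$. If $F$ is a Schwartz function and $\partial_{\bv}$ denotes differentiation along $\bv$, then
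\begin{equation}\label{eq:push}
[\partial_{\bv}F]_{ab}=\partial_{\Pi_{ab}\bv}[F]_{ab}.
\end{equation}
On $\RR^2$, define $\sL=\partial_1^2+\partial_1\partial_2+\partial_2^2$ and $\sM=\partial_1\partial_2$. The identity of \citet{Pla54} and the heat equation, both immediate from Fourier transforms, read
\begin{equation}\label{eq:heat}
\partial_\rho\gamma_{t,\rho}=e^t\sM\gamma_{t,\rho},\qquad
\partial_t\gamma_{t,1/2}=\tfrac12e^t\sL\gamma_{t,1/2}.
\end{equation}
On $\RR^8$, define
\[
D_a=\partial_{x_a}+\frac12\sum_bH_{ab}\partial_{y_b},\qquad
\bar D_b=\partial_{y_b}+\frac12\sum_aH_{ab}\partial_{x_a}.
\]
These are derivatives along the subspace $\mathcal V=\{(\bx,\by):\by=\bH\bx/2\}$. The next lemma produces $\sL\sM$ on all sixteen margins from an operator whose terms contain at most one derivative transverse to $\mathcal V$.

\begin{lem}\label{lem:quartic}
Let $\mathcal A=-\frac73\mathcal A_1+4\mathcal A_2-\frac83\mathcal A_3$, where
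\[
\mathcal A_1=\Big(\sum_aD_a^2\Big)^2,\quad
\mathcal A_2=\sum_aD_a^4+\sum_b\bar D_b^4,\quad
\mathcal A_3=\sum_a\partial_{x_a}D_a^3+\sum_b\partial_{y_b}\bar D_b^3 .
\]
Then $[\mathcal AF]_{ab}=\sL\sM[F]_{ab}$ for all $a,b$ and every Schwartz function $F$.
\end{lem}

\begin{proof}
Fix $(a,b)$. Under \eqref{eq:push}, $\partial_{x_a}$ becomes $\partial_1$, $\partial_{y_b}$ becomes $H_{ab}\partial_2$, and the other coordinate derivatives become zero. So $D_a$ becomes $\partial_1+\partial_2/2$, and the other three $D_{a'}$ become $\pm\partial_2/2$. Likewise $\bar D_b$ becomes $H_{ab}(\partial_2+\partial_1/2)$, and the other three $\bar D_{b'}$ become $\pm\partial_1/2$. Hence $\mathcal A_1,\mathcal A_2,\mathcal A_3$ become, respectively,
\begin{align*}
\big\{(\partial_1+\tfrac12\partial_2)^2+\tfrac34\partial_2^2\big\}^2&=\sL^2,\\
(\partial_1+\tfrac12\partial_2)^4+(\partial_2+\tfrac12\partial_1)^4+\tfrac3{16}(\partial_1^4+\partial_2^4)&=\tfrac54\sL^2-\tfrac34\sM^2,\\
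\partial_1(\partial_1+\tfrac12\partial_2)^3+\partial_2(\partial_2+\tfrac12\partial_1)^3&=\sL^2-\tfrac38\sL\sM-\tfrac98\sM^2 .
\end{align*}
The stated linear combination of these three operators is $\sL\sM$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:real}]
We construct a signed density on $\RR^8$ with the required margins, and then show that it is nonnegative. Put
\[
\rho_0=\rho_0(t)=\tfrac12-\sigma(t)^2,\qquad \sigma_1=\sigma(t+2),\qquad\rho_1=\rho_0(t+2)=\tfrac12-\sigma_1^2 .
\]
By \eqref{eq:flux}, $\varrho$, $\rho_0$ and $\rho_1$ take values in $[0.45,0.55]$.

\emph{Step 1: decomposition of the bivariate density.} Expand $\gamma_{t,\varrho}$ and $\gamma_{t,\rho_0}$ about correlation $1/2$, with integral remainders. By \eqref{eq:heat},
\[
\gamma_{t,\varrho}=\gamma_{t,\rho_0}+h(t)e^t\sM\gamma_{t,1/2}+e^{2t}\sM^2\int\gamma_{t,\rho}\,\Lambda_t(d\rho),
\]
where the signed measure $\Lambda_t$ is the difference of the two Taylor kernels. It is supported on $[0.45,0.55]$, and its total variation is at most
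\[
\tfrac12\{(h-\sigma^2)^2+\sigma^4\}\le(|h|+\sigma^2)^2\le c_\alpha^2\sigma_1^2 .
\]
Since $\pi_\alpha he^t$ is the derivative of $m\theta$ almost everywhere, integration by parts and \eqref{eq:heat} give
\[
\int\pi_\alpha he^t\,\sM\gamma_{t,1/2}\,dt=-\frac12\int\pi_\alpha\theta e^{2t}\,\sL\sM\gamma_{t,1/2}\,dt .
\]
There is no boundary term, because $m\theta\,\sM\gamma_{t,1/2}$ has $L^1(\RR^2)$ norm $C\pi_\alpha(t)|\theta(t)|$, which tends to zero as $t\to\pm\infty$. Finally, $\gamma_{t,1/2}=\gamma_{t,\rho_1}+e^t\sM\int_{\rho_1}^{1/2}\gamma_{t,\rho}\,d\rho$. Altogether,
\begin{equation}\label{eq:decomp}
Q_{\alpha,\varrho}=\int\pi_\alpha(t)\Big\{\gamma_{t,\rho_0}-\tfrac12\theta e^{2t}\sL\sM\gamma_{t,\rho_1}+\sM\phi_t\Big\}dt,
\end{equation}
where
\[
\phi_t=e^{2t}\sM\int\gamma_{t,\rho}\,\Lambda_t(d\rho)-\tfrac12\theta e^{3t}\sL\sM\int_{\rho_1}^{1/2}\gamma_{t,\rho}\,d\rho .
\]

\emph{Step 2: extension to eight dimensions.} For $0<\rho<1/2$, let $\Gamma_{t,\rho}$ be the centered normal density on $\RR^8$ with covariance matrix
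\[
e^t\begin{pmatrix}\bI_4&\rho\bH\\ \rho\bH&\bI_4\end{pmatrix}.
\]
Its eigenvalues are $e^t(1+2\rho)$ on $\mathcal V$ and $e^t(1-2\rho)$ on $\mathcal V^\perp$, and $[\Gamma_{t,\rho}]_{ab}=\gamma_{t,\rho}$. Define
\[
F_t^{ab}=\Big(\frac{\phi_t}{\gamma_{t,\rho_1}}\circ\Pi_{ab}\Big)\Gamma_{t,\rho_1},\qquad
E_t=-\tfrac12\theta e^{2t}\mathcal A\Gamma_{t,\rho_1}+\sum_{a,b}H_{ab}\,\partial_{x_a}\partial_{y_b}F_t^{ab}.
\]
The Gaussian bound in Step 3 shows that $F_t^{ab}$ is a Schwartz function, and clearly $[F_t^{ab}]_{ab}=\phi_t$. By \eqref{eq:push}, the $(a,b)$ term of the last sum has image $\sM\phi_t$ under $\Pi_{ab}$. It has image zero under the other fifteen maps, each of which annihilates the $x_a$ or the $y_b$ direction. By Lemma \ref{lem:quartic}, all sixteen images of $\Gamma_{t,\rho_0}+E_t$ therefore equal the expression in braces in \eqref{eq:decomp}.

\emph{Step 3: size of the correction.} We claim that, for an absolute constant $C_1$,
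\begin{equation}\label{eq:dom}
|E_t|\le C_1c_\alpha\,\Gamma_{t+2,\rho_1}.
\end{equation}
All constants in this step are absolute. Every derivative in $E_t$ is accompanied by a factor $e^{t/2}$. After rescaling the space by this factor we may thus take the variance $e^t$ to be one, keeping $\theta$, $\sigma_1$ and $\Lambda_t$ unchanged.

Write $\Gamma=\Gamma_{0,\rho_1}\propto e^{-N^2/2}$, where $N$ is the Mahalanobis norm of $(\bx,\by)$. The variance on $\mathcal V^\perp$ is $2\sigma_1^2$. In standardized coordinates, $D_a$ and $\bar D_b$ are therefore derivatives along vectors of length at most $C$, while $\partial_{x_a}$ and $\partial_{y_b}$ are derivatives along vectors of length at most $C/\sigma_1$. Each term of $\mathcal A$ contains at most one of the latter. Hence
\[
|\theta\,\mathcal A\Gamma|\le C|\theta|\sigma_1^{-1}(1+N)^4\,\Gamma\le Cc_\alpha(1+N)^4\,\Gamma .
\]

For $\rho\in[0.45,0.55]$, the covariance matrix of $\gamma_{0,\rho}$ is at most $5/4$ times that of $\gamma_{0,\rho_1}$ in the PSD order. The Mahalanobis norm of a margin is at most $N$, so $(\gamma_{0,\rho}/\gamma_{0,\rho_1})\circ\Pi_{ab}\le Ce^{N^2/10}$. The function $\phi_t/\gamma_{0,\rho_1}$ is a signed mixture of such ratios, each multiplied by a polynomial of degree at most four with bounded coefficients. The total variation of the mixing weights is at most $c_\alpha^2\sigma_1^2+|\theta|\sigma_1^2\le2c_\alpha\sigma_1^2$. Since $|x_a|,|y_b|\le CN$, Leibniz's rule gives
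\[
|\partial_{x_a}\partial_{y_b}F_t^{ab}|\le C\sigma_1^{-2}\cdot c_\alpha\sigma_1^2\,(1+N)^6e^{N^2/10}\,\Gamma .
\]
Now $\Gamma=e^8e^{-(1-e^{-2})N^2/2}\,\Gamma_{2,\rho_1}\le e^8e^{-2N^2/5}\,\Gamma_{2,\rho_1}$. The last two displays thus imply \eqref{eq:dom}.

\emph{Step 4: positivity.} The derivative of $\log\pi_\alpha$ is at least $-\alpha/2$, so $\pi_\alpha(t)\le e^\alpha\pi_\alpha(t+2)$. Take $c_\alpha=\min(0.05,e^{-\alpha}/C_1)$. By \eqref{eq:dom},
\[
\int\pi_\alpha(t)|E_t|\,dt\le\int\pi_\alpha(t+2)\,\Gamma_{t+2,\rho_0(t+2)}\,dt=\int\pi_\alpha(t)\,\Gamma_{t,\rho_0(t)}\,dt .
\]
So $\int\pi_\alpha(t)(\Gamma_{t,\rho_0}+E_t)\,dt$ is nonnegative and integrable on $\RR^8$. By Fubini's theorem, Step 2 and \eqref{eq:decomp}, its sixteen images equal $Q_{\alpha,\varrho}$. In particular it is a probability density, and $Q_{\alpha,\varrho}$ is realizable.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:regimes}]
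If $\alpha>4$, take $\varrho\equiv1/2$ and $\epsilon=\sqrt{u/12}$. A realization is given by $\bX\sim t_\alpha(\bI_4)$ and $\bY=\bH\bX/2$.

Let $\alpha\le4$. Put $\beta=\alpha/2-1$ and $T=(2/\alpha)\log(1/u)$, where $u$ is small enough that $T\ge1$. Write $\bar t=\min(t_+,T)$. The derivative of $\log m$ is $1+\frac\alpha2(e^{-t}-1)$, and it follows that
\begin{equation}\label{eq:m}
\int_{-\infty}^tm\le m(t)\ \ (t\le0),\qquad m(t)\asymp e^{-\beta t}\ \ (t\ge0),\qquad\int_T^\infty\pi_\alpha\le Cu .
\end{equation}
For each $\eta\in(0,1)$ we will choose $h$, $\epsilon$ and a nondecreasing $\sigma$ with values in $(0,\eta]$ such that
\begin{equation}\label{eq:goal}
|\theta|+|h|\le C\eta\sigma,\qquad
\int\pi_\alpha(h-\sigma^2-\epsilon)^2\le C\eta^4u,\qquad
\epsilon\asymp\eta^2r_\alpha(u),
\end{equation}
with constants independent of $\eta$ and $u$. For a sufficiently small fixed $\eta$, condition \eqref{eq:flux} then holds and $\epsilon\le0.05$. Theorem \ref{thm:real} gives \eqref{eq:suff} with $\varrho=1/2+h-\sigma^2$. It remains to establish \eqref{eq:goal}.

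(i) Let $\alpha<2$. Take $\sigma\equiv\eta$, $\epsilon=\eta^2$ and $h\equiv2\epsilon$. The derivative of $\log m$ is at least $1-\alpha/2>0$, so $0\le\theta\le C\eta^2$. Here $h-\sigma^2-\epsilon\equiv0$, that is, $\varrho\equiv1/2+\epsilon$.

(ii) Let $\alpha=2$. Take $\sigma\equiv\eta/T$, $\epsilon=\sigma^2$ and $h(t)=2\epsilon I(t\le T)$. Since $m$ is increasing, \eqref{eq:m} gives $0\le\theta\le2\epsilon(1+T)\le4\eta\sigma$. Also $h-\sigma^2-\epsilon=-2\epsilon I(t>T)$, so the second bound in \eqref{eq:goal} follows from \eqref{eq:m}.

(iii) Let $2<\alpha<4$. Take
\[
\sigma(t)=\eta e^{-\beta(T-\bar t)},\qquad\epsilon=\eta^2e^{-\beta T}=\eta^2u^{1-2/\alpha}.
\]
Let $h=\epsilon+\sigma^2$ on $(-\infty,T]$ and $h=-h_0$ on $(T,\infty)$, where the constant $h_0$ is determined by $\int mh=0$. By \eqref{eq:m},
\[
\int_{-\infty}^Tmh\le C\epsilon+C\eta^2e^{-2\beta T}\int_0^Te^{\beta t}dt\le C\epsilon .
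\]
Hence $0\le h_0\le C\epsilon e^{\beta T}=C\eta^2$, and $|h|\le C\eta\sigma$. For $t\le0$ we have $0\le\theta(t)\le h(0)\le2\epsilon$. For $0\le t\le T$ we have $0\le\theta(t)\le C\epsilon e^{\beta t}$. For $t>T$ we have $\theta(t)=h_0\,m(t)^{-1}\int_t^\infty m\le C\eta^2$. Each of these bounds is at most $C\eta\sigma(t)$. Finally, $h-\sigma^2-\epsilon$ vanishes on $(-\infty,T]$ and is at most $C\eta^2$ in absolute value elsewhere.

(iv) Let $\alpha=4$, so that $\beta=1$ and $e^{-T}=\sqrt u$. Take
\[
\sigma(t)=\eta e^{-3(T-\bar t)/4},\qquad
h_1(t)=\frac{\eta^2}{\sqrt T}\,e^{t-T}I(0\le t\le T),\qquad
\epsilon=\frac{\int mh_1}{\int m},
\]
and $h=\epsilon-h_1$. Then $\epsilon\asymp\eta^2\sqrt Te^{-T}\asymp\eta^2r_4(u)$ and $|h|\le\epsilon+h_1\le C\eta\sigma$. For $t\le0$ we have $0\le\theta(t)\le\epsilon$. For $t\ge0$ we have $m(t)\theta(t)=\int_t^\infty m(h_1-\epsilon)$, so
\[
|\theta(t)|\le C\epsilon+C\eta^2(T-t)_+e^{-(T-t)}\le C\eta\sigma(t).
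\]
Finally, $h-\sigma^2-\epsilon=-(h_1+\sigma^2)$. Since $\pi_4(t)\le Ce^{-2t}$,
\[
\int\pi_4h_1^2\le C\eta^4e^{-2T},\qquad
\int\pi_4\sigma^4\le C\eta^4\Big(e^{-3T}+\int_0^Te^{t-3T}dt+e^{-2T}\Big).
\]
Both are at most $C\eta^4u$.
\end{proof}

\section{Proofs in Section 4}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
\emph{Step 1: a common representation.} If $\nu>0$, put $\bx_i=\by_i$ and $\lambda_j=1$.

If $\nu=0$, the differences are independent centered elliptical vectors with scatter matrix $\bD\bR\bD$ and no atom at zero. On an enlarged probability space they are positive multiples of $\bD\bx_i$, where the $\bx_i$ are independent $N(\mathbf 0,\bR)$ vectors. We write $n$ again for their number, which affects only constants. After division by the geometric means, the $(i,j)$ entry equals $\lambda_jx_{ij}$ times a positive factor common to row $i$, where
\[
\log\lambda_j=\E\log|x_{1j}|-\frac1n\sum_i\log|x_{ij}| .
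\]
The row factor cancels in \eqref{eq:vhat} because $\nu=0$.

In both cases we may therefore compute \eqref{eq:vhat} with $y_{ij}=\lambda_jx_{ij}$. Put
\[
\Delta_1=\|\widetilde\bR-\bR\|_{\max}+\max_j|\log\lambda_j| .
\]
The logarithm of the absolute value of a standard normal variable is sub-exponential. Bernstein's inequality and \eqref{eq:kendall} thus give $\E\Delta_1\le C\sqrt u$.

\emph{Step 2: the population residuals.} Define $\bff_i,\bb_j,s_j,v_{ij}$ by the formulas of Section \ref{sec4}, with $\bR$ and $\bx_i$ in place of $\widetilde\bR$ and $\by_i$. For $j\notin A$, the Schur complement $s_j^2$ is at least $c_0$. Let $\bR^*=(r^*_{jl})_{j,l\notin A}$ be the partial correlation matrix given the anchors. Then
\begin{equation}\label{eq:partial}
r_{jl}=\bb_j'\bb_l+s_js_lr^*_{jl},
\end{equation}
where the last term is zero if $j$ or $l$ is in $A$. Write $\bx_i=\sqrt{\nu/V_i}\,\bz_i$ if $\nu>0$, and put $\bz_i=\bx_i$, $V_i=0$ if $\nu=0$. Then
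\[
v_{ij}=\frac{z_{ij}-\bR_{jA}\bR_{AA}^{-1}\bz_{iA}}{s_j}\,\sqrt{\frac{\alpha}{V_i+\bz_{iA}'\bR_{AA}^{-1}\bz_{iA}}} .
\]
The first factors form a $N(\mathbf 0,\bR^*)$ vector. The denominator under the root is an independent $\chi^2_\alpha$ variable. So the vectors $(v_{ij})_{j\notin A}$ are independent with law $t_\alpha(\bR^*)$. With $\omega\ge c$ from Lemma \ref{lem:score}, put
\[
\Psi_j=\frac{(\psi(v_{ij}))_i}{\sqrt{n\omega}},\qquad
\hat\Psi_j=\frac{(\psi(\hat v_{ij}))_i}{\sqrt{n\omega}},\qquad
\Delta_2=\max_{j,l\notin A}|\Psi_j'\Psi_l-r_{jl}^*| .
\]
That lemma gives $\E\Delta_2\le Cr_\alpha(u)$.

\emph{Step 3: the effect of estimation.} Let $\tau_*=1$ if $\alpha>2$ and $\tau_*=\tau=u^{-1/8}$ if $\alpha=2$. Put $\Delta=\tau_*\Delta_1+\Delta_2$, so that $\E\Delta\le Cr_\alpha(u)$. It suffices to show that $\|\hat\bR-\bR\|_{\max}\le C\Delta$ almost surely. The left side is at most $2$, so we may assume that $\Delta$ is below a small constant.

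Since $k$ is fixed, $\lambda_{\min}(\bR_{AA})\ge c_0$ and $s_j^2\ge c_0$ for $j\notin A$, we then have
\[
\|\hat\bb_j-\bb_j\|+|\hat s_j-s_j|\le C\Delta_1,\qquad\|\hat\bff_i-\bff_i\|\le C\Delta_1\|\bff_i\|
\]
for all $i,j$. Put $N_i=(\nu+\|\bff_i\|^2)^{1/2}$ and $\hat N_i=(\nu+\|\hat\bff_i\|^2)^{1/2}$. For $j\notin A$,
\[
\hat v_{ij}=\frac{\lambda_js_jN_i}{\hat s_j\hat N_i}\,v_{ij}+\frac{\sqrt\alpha\,(\lambda_j\bb_j'\bff_i-\hat\bb_j'\hat\bff_i)}{\hat s_j\hat N_i}
=(1+\xi_{ij})v_{ij}+\tilde\xi_{ij},
\]
where $|\xi_{ij}|,|\tilde\xi_{ij}|\le C\Delta_1\le1/2$.

The function \eqref{eq:psi1} is $1$-Lipschitz and satisfies $|\psi((1+\xi)x)-\psi(x)|\le|\xi||\psi(x)|$ for $|\xi|\le1/2$. The function \eqref{eq:psi2} is $2$-Lipschitz for small $u$, and it vanishes at both $v_{ij}$ and $\hat v_{ij}$ when $|v_{ij}|>2\tau+1$. In either case,
\[
|\psi(\hat v_{ij})-\psi(v_{ij})|\le C\tau_*\Delta_1\big(1+|\psi(v_{ij})|\big).
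\]
Since $|\|\Psi_j\|^2-1|\le\Delta_2$ and $\omega\ge c$, it follows that $\|\hat\Psi_j-\Psi_j\|\le C\Delta$. So $\hat\be_j=\hat\Psi_j/\|\hat\Psi_j\|$ is well defined and $\|\hat\be_j-\Psi_j\|\le C\Delta$. Therefore $|\hat\be_j'\hat\be_l-r_{jl}^*|\le C\Delta$. Comparing \eqref{eq:est} with \eqref{eq:partial} finishes the proof.
\end{proof}

\section{A technical lemma}

For $\alpha>2$, the following bound is the standard truncation calculation. The case $\alpha=2$ uses the fact that the bias is quadratic in the nonlinear part of the score.

\begin{lem}\label{lem:score}
Let $\alpha\ge2$, and let $\bv_1,\dots,\bv_n$ be independent $t_\alpha(\bR^*)$ vectors, where $\bR^*$ is a correlation matrix of dimension at most $p$. Let $\psi$ be given by \eqref{eq:psi1} or \eqref{eq:psi2}. For all sufficiently small $u$ there is $\omega\ge c$, depending only on $\alpha$ and $u$, such that
\[
\E\max_{j,l}\Big|\frac1{n\omega}\sum_{i=1}^n\psi(v_{ij})\psi(v_{il})-r_{jl}^*\Big|\le C\,r_\alpha(u).
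\]
\end{lem}

\begin{proof}
The summands are bounded by $\tau^2$ and have second moment at most $\E\psi(v_{11})^4$. By Bernstein's inequality and a union bound, the expected maximal deviation of the averages $n^{-1}\sum_i\psi(v_{ij})\psi(v_{il})$ from their means is at most
\begin{equation}\label{eq:bern}
C\big\{(u\,\E\psi(v_{11})^4)^{1/2}+u\tau^2\big\}.
\end{equation}

Let $\alpha>2$ and $\omega=\alpha/(\alpha-2)$, so that $\E v_{1j}v_{1l}=\omega r^*_{jl}$. The variable $W=\max(|v_{1j}|,|v_{1l}|)$ satisfies $\PP(W>x)\le Cx^{-\alpha}$. Truncation therefore changes the mean by at most $\E W^2I(W>\tau)\le C\tau^{2-\alpha}$. Also, $\E\psi(v_{11})^4$ is at most $C\tau^{4-\alpha}$, $C\log\tau$ or $C$ according as $\alpha<4$, $\alpha=4$ or $\alpha>4$. With $\tau=u^{-1/\alpha}$, both the bias and \eqref{eq:bern} are at most $Cr_\alpha(u)$.

Let $\alpha=2$. Put $L=\log\tau$ and $\omega=\E\psi(v_{11})^2$. Then
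\[
\omega\ge\tfrac14\,\E v_{11}^2I(|v_{11}|\le\sqrt\tau)\ge cL,
\]
and \eqref{eq:bern} is at most $C\tau^2\sqrt u=Cu^{1/4}$. To bound the bias, write $(v_{1j},v_{1l})=w(Z_1,Z_2)$, where $w^2\sim2/\chi_2^2$ is independent of the standard normal variables $Z_1,Z_2$, which have correlation $\rho=r_{jl}^*$. Given $w$, let $q(w)Z_1$ be the $L^2$ projection of $\psi(wZ_1)$ on $Z_1$, and put $e_s=\psi(wZ_s)-q(w)Z_s$ for $s=1,2$. Since $\E(Z_2\mid Z_1)=\rho Z_1$, and symmetrically, each $e_s$ is orthogonal to both $Z_1$ and $Z_2$ given $w$. Hence
\[
|\E\psi(v_{1j})\psi(v_{1l})-\rho\omega|=|\E e_1e_2-\rho\,\E e_1^2|\le2\,\E e_1^2 .
\]
The function $\ell$ is $L^{-1}$-Lipschitz and vanishes on $[L,\infty)$. Comparing the projection with the linear function $w\,\ell(\log w)Z_1$, we obtain
\begin{align*}
\E e_1^2&\le\E\Big[w^2Z_1^2\big\{\ell(\log w+\log|Z_1|)-\ell(\log w)\big\}^2\Big]\\
&\le L^{-2}\,\E\Big[Z_1^2\log^2|Z_1|\;w^2I\big(\log w\le L+\big|\log|Z_1|\big|\big)\Big]\le\frac CL .
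\end{align*}
The last step uses $\E w^2I(\log w\le x)\le C(1+x)$ for $x\ge0$. After division by $\omega$, the bias is at most $C/L^2\le Cr_2(u)$.
\end{proof}

\end{document}
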